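# EXACT SOLUTION OF THE DIRECT AND INVERSE PROBLEM OF V. A. MARKOV WITH COMPLEX INTERPOLATION RELATIONS ON A LINE OR A CIRCLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study complex polynomials of degree at most $n$ that deviate least from zero on $l$ real intervals under $p$ complex interpolation relations. The nodes lie off the intervals, and $q$ of them are non-real and have no conjugate partner. Unless the deviation has constant modulus, the solution is expressed through one hyperelliptic integral of genus at most $p+q+2l-3$, whatever $n$ is. For $p+q\ge2$ this bound is attained. The result extends to circular arcs and to the disc, and describes the best polynomial approximations of complex rational functions on these sets. For $n\ge4p+l-3$ we also find all systems of $p$ nodes outside the convex hull of the intervals for which a given polynomial, of non-constant deviation modulus, is extremal.

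**1.** Let $E$ be a union of $l$ disjoint compact intervals of the real line, and let $M$ be a real polynomial of degree at most $2n$, positive on $E$. Fix $p$ **nodes** in $\overline{\mathbb C}\setminus E$, counted with multiplicity, $1\le p\le n$. They impose relations on a complex polynomial $P$ of degree at most $n$. At a finite node $z$ of multiplicity $k$ we prescribe $P(z),\dots,P^{(k-1)}(z)$. If $\infty$ has multiplicity $k$, we prescribe the coefficients of $x^n,\dots,x^{n-k+1}$. The prescribed values are arbitrary complex numbers, not all zero.

Let $D$ be the monic polynomial whose zeros are the finite nodes. The polynomials that satisfy the relations form a family

$$P=P_0+DG,\qquad \deg G\le n-p. \tag{1}$$

The direct problem of V. A. Markov ⁽¹, ²⁾ asks for the member of this family that minimizes

$$\|P\|=\max_{x\in E}|P(x)|/\sqrt{M(x)}. \tag{2}$$

The solution is unique by Kolmogorov's theorem ⁽³⁾. To cover the disc, we also allow $E$ to be the whole extended real line; then $l=0$ and $\deg M=2n$.

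For real data, the work of Chebyshev, Zolotarev and V. A. Markov led to a general solution in hyperelliptic integrals, of genus at most $p-1$ on one interval ⁽⁶⁻⁸⁾. For complex data, Kolmogorov, Remez, Videnskii and Koromyslichenko ⁽¹, ³⁻⁵⁾ gave criteria of extremality, which involve about $n$ unknown points. Exact solutions on $[-1,1]$ were found for one imaginary node ⁽⁹⁾, for part of the complex Zolotarev problem ⁽¹⁰, ¹¹⁾, and for special families of leading coefficients ⁽¹²⁾.

The closest results are those of Yuditskii ⁽¹³⁾, who solved the problem with one arbitrary node in elliptic functions, and of Eichinger and Yuditskii ⁽¹⁴⁾, who studied the relations $P(z)=0$, $P'(z)=1$ on several intervals. We take from them the idea of passing from Kolmogorov's criterion to a real problem. The recent papers ⁽¹⁵, ¹⁶⁾ concern asymptotics under one relation. We know of no earlier exact solution for general complex data with $p\ge2$.

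Here the direct problem is solved in Theorems 1 and 2 and the inverse problem in Theorem 3. Theorem 4 shows that the genus bound is sharp, and Theorem 5 treats Zolotarev's problem.

We use the following notation. Put $F^*(x)=\overline{F(\bar x)}$. A polynomial $H$ is **primitive** if it has no zero in common with $H^*$. Every nonzero polynomial $F$ is the product of the real polynomial $\gcd(F,F^*)$ and a primitive one. Set

$$q=\deg D-\deg\gcd(D,D^*),\qquad \gamma=p+q+2l-3 .$$

Thus $q$ counts the non-real nodes without a conjugate partner.

We normalize $\|P\|=1$ and call $P$ **extremal** for the nodes if $\|P+DG\|\ge1$ whenever $\deg G\le n-p$. If $PP^*\equiv M$, then $P$ is simply a factor of $M$; for $M=1$ it is a constant. *We exclude this case of constant modulus throughout.*

The **deviation points** are the zeros of $M-PP^*$ on $E$. Those interior to $E$ are multiple zeros, so there are at most $n+l$ deviation points. If $l=0$, we make a real linear fractional substitution after which $\infty$ is not one of them.

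For a polynomial $H$, let $a(H)$ be the largest number of deviation points $x_1<x_2<\cdots$ at which $HP$ is real and nonzero with alternating signs. The classical criterion then takes the following form.

**Lemma 1.** *$P$ is extremal if and only if there is a polynomial $S\not\equiv0$ with*

$$a(SD^*)\ge n+2-p+\deg S. \tag{3}$$

**Proof.** Let $P$ be extremal. By the Kolmogorov–Remez criterion ⁽³, ⁴⁾, which is identity (9) of ⁽¹⁾, there are deviation points $x_1<\dots<x_m$ and numbers $\lambda_j>0$ such that $\sum\lambda_j\overline{P(x_j)}D(x_j)G(x_j)=0$ whenever $\deg G\le n-p$. Put $\omega=\prod(x-x_j)$ and define $S$ by

$$\frac{S(x)}{\omega(x)}=\sum_j\frac{\lambda_j\overline{P(x_j)}D(x_j)}{x-x_j}.$$

The right side is $O(x^{-(n-p+2)})$ at infinity, so $m\ge n+2-p+\deg S$. The values $(SD^*P)(x_j)=\lambda_j|P(x_j)D(x_j)|^2\omega'(x_j)$ alternate in sign. This gives (3).

Conversely, suppose that (3) holds and $\|P+DG\|<1$. At the points counted in (3), $\operatorname{Re}(SD^*DG)=|D|^2\operatorname{Re}(SG)$ has the sign opposite to that of $SD^*P$. So the real polynomial $\operatorname{Re}(SG)$ changes sign more than $n-p+\deg S$ times, which its degree does not allow. ∎

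**Lemma 2.** *a) If $T\not\equiv0$ is a real polynomial, then $a(TH)\le a(H)+\deg T$. If $T$ has no zeros on the convex hull of $E$, then $a(TH)=a(H)$.*

*b) Let $H$ be primitive. If $HP$ and $H_1P$ are both real at more than $\deg H+\deg H_1$ deviation points, then $H_1=TH$ with a real polynomial $T$.*

**Proof.** Part a) holds because $T$ changes sign at most $\deg T$ times. In b), the polynomial $H_1H^*-H_1^*H$ vanishes at all the given points, hence identically. Since $H$ and $H^*$ are coprime, $H$ divides $H_1$, and the quotient is real. ∎

**Theorem 1.** *Let $P$ be extremal. Then there exist a primitive polynomial $H$, real polynomials $U$ and $R$ with $R\not\equiv0$ and $R\ge0$ on $E$, and a real rational function $r$ whose finite poles are simple and lie at zeros of $M$, with the following properties. Put*

$$K=HH^*,\qquad \Delta=U^2+KR,\qquad \theta=\arg H .$$

*Then*

$$\deg U\le\gamma+1,\qquad \deg(KR)\le2\gamma+2,\qquad r(x)=O(x^{\gamma})\ \ (x\to\infty), \tag{4}$$

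$$P=\sqrt M\,e^{-i\theta}\Big(\cos\varphi+\frac{iU}{\sqrt\Delta}\sin\varphi\Big),\qquad \varphi=\int\frac{U\theta'+r}{\sqrt\Delta}\,dx . \tag{5}$$

*The functions $X=\sqrt{KM}\cos\varphi$ and $W=\sqrt{KM}\,\sin\varphi/\sqrt\Delta$ are real polynomials, and*

$$HP=X+iUW,\qquad M-PP^*=RW^2,\qquad X^2+\Delta W^2=KM. \tag{6}$$

Formula (5) is read on an interval $I\subset E$ where $\Delta>0$, with $\varphi$ real there, and is continued analytically. The function $i\theta'=\frac12\big(H'/H-(H^*)'/H^*\big)$ is rational. So $\varphi$ is an abelian integral on the curve $y^2=\Delta(x)$, of genus at most $\gamma$, or an elementary integral if $\Delta$ is a square. Reversing the signs of $\sqrt\Delta$ and $\varphi$ together does not change $X$, $W$ or $P$.

**Proof.** Take $S$ from Lemma 1 and write $SD^*=TH$ with $T$ real and $H$ primitive. Then $h=\deg H\le\deg S+q$. By (3), $HP$ is real at no fewer than $n+2+h-p-q$ deviation points. At most $2l$ of them are endpoints of $E$. Let $W$ be a real polynomial whose zeros are simple and are the remaining ones. Then

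$$\deg W\ge n+h-\gamma-1. \tag{7}$$

The zeros of $W$ are zeros of $\operatorname{Im}(HP)$ and multiple zeros of $M-PP^*$. Hence the first two identities in (6) define real polynomials $X$, $U$, $R$, and $R\ge0$ on $E$. The first two bounds in (4) follow from (7). Also $X^2+U^2W^2=KPP^*=KM-KRW^2$, which is the third identity in (6).

We may therefore define a real function $\varphi$ on $I$ by

$$u_\pm:=X\pm iW\sqrt\Delta=\sqrt{KM}\,e^{\pm i\varphi}. \tag{8}$$

This gives the first formula in (5). It remains to compute $\varphi'$. Put $J=XW'-X'W$. From (8),

$$KM\sqrt\Delta\,\varphi'=\Delta J+\tfrac12\Delta'XW=U(UJ+U'XW)+K\big(RJ+\tfrac12R'XW\big)+\tfrac12K'RXW .$$

On the real line $H'\bar H=\frac12K'+iK\theta'$. Hence

$$UJ+U'XW=\operatorname{Im}\big[(HP)'\,\overline{HP}\,\big]=K\big[(M-RW^2)\theta'+\operatorname{Im}(P'\bar P)\big],$$

$$\tfrac12K'X-K\theta'UW=\operatorname{Re}\big[H'\bar H\cdot HP\big]=K\operatorname{Re}(H'P).$$

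Substitute these identities and divide by $KM$. We get $\sqrt\Delta\,\varphi'=U\theta'+r$, where

$$Mr=U\operatorname{Im}(P'\bar P)+RJ+\tfrac12R'XW+RW\operatorname{Re}(H'P)$$

is a real polynomial.

Finally, $i\varphi'$ is the logarithmic derivative of an algebraic function. It is therefore $O(1/|x-e|)$ near every finite point $e$ and $O(1/|x|)$ at infinity. The same holds for $\theta'$. So the finite poles of $r$ are simple and $r=O(x^\gamma)$. ∎

We now determine which parameters occur. Take any $H,U,R,r$ of the kind described in Theorem 1, subject to (4), and any real choice of the integral $\varphi$ on $I$. Define $X$, $W$, $P$ by the formulas of that theorem. Join a point of $I$ to the zeros of $KM\Delta$ by simple paths that are otherwise disjoint, and continue $\varphi$ along them. Let $\nu(e)$ be the order of vanishing of $KM$ at $e$.

**Theorem 2.** *A polynomial is extremal if and only if it has a representation (5) satisfying the following conditions.*

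*a) $\varphi'=O(1/|x-e|)$ at each zero $e$ of $KM\Delta$, and $\lim_{x\to\infty}|x\varphi'|\le n-\frac12\deg M$.*

*b) At each zero $e$ of $\Delta$ of odd multiplicity, $\varphi(e)\equiv\frac\pi2\nu(e)\pmod\pi$. At each other zero $e$ of $KM\Delta$, both numbers $\frac12\nu(e)\pm\operatorname{Res}_e i\varphi'$ are nonnegative integers.*

*c) The functions $W$ and $P$, which are rational by a) and b), have no finite poles, and $P=O(x^n)$.*

*d) For some real polynomial $T\not\equiv0$, the quotient $S=TH/D^*$ is a polynomial, and $T\cos\varphi$ alternates in sign at $n+2-p+\deg S$ points of $E$ where $\cos^2\varphi=1$.*

*Suppose moreover that $\Delta$ has only simple zeros, that $H$ has no zero in common with $M\Delta$, and that $2\deg U\le\deg\Delta$. Then b) holds automatically at the zeros of $K$, and c) follows from a) and b).*

**Proof.** Assume a). We first show that b) holds at $e$ exactly when $X$ and $W$ are single-valued near $e$ and the functions $u_\pm$ of (8) are bounded there.

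If $e$ is not a zero of $\Delta$ of odd multiplicity, then $\sqrt\Delta$ is holomorphic near $e$. Up to nonvanishing holomorphic factors, $u_\pm$ equals $(x-e)^{\nu(e)/2\pm\operatorname{Res}_e i\varphi'}$, and the assertion follows.

If $e$ has odd multiplicity, then $\varphi'$ has half-integer order at $e$. By a), $\varphi-\varphi(e)$ is an odd holomorphic function of $\tau=\sqrt{x-e}$. So $u_\pm$ are bounded, and

$$u_+(-\tau)=(-1)^{\nu(e)}e^{2i\varphi(e)}u_-(\tau).$$

The substitution $\tau\mapsto-\tau$ reverses the sign of $\sqrt\Delta$. Hence $X$ and $W$ are single-valued exactly when it interchanges $u_+$ and $u_-$, and this is condition b).

Let $P$ be extremal, and take the representation constructed in the proof of Theorem 1. The functions $u_\pm$ are algebraic and are $O(x^{n+h})$ at infinity, which gives a). Conditions b) and c) hold because $X$, $W$, $P$ are polynomials. Condition d) is (3), since $HP=X=\pm\sqrt{KM}$ at a deviation point where $HP$ is real.

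Conversely, assume a)–d). The loops along the chosen paths generate the fundamental group of the plane punctured at the zeros of $KM\Delta$. So $X$ and $W$ are single-valued, and $X$ and $\Delta W^2$ are entire. By a), these two functions are polynomials. By c), $W$ and $P$ are polynomials and $\deg P\le n$. The identities (6) hold on $I$, hence everywhere, and they give $|P|^2\le M$ on $E$. At a point of $E$ where $\cos^2\varphi=1$,

$$X^2=KM\ge K|P|^2=X^2+U^2W^2 .$$

Such a point is a deviation point, and $HP=X$ there. Thus d) implies (3).

Now make the additional assumptions. Since $\Delta W^2$ is entire and $\Delta$ has simple zeros, $W$ has no poles. At a zero $s$ of $K$ of multiplicity $k$ we have $\sqrt\Delta=\pm U\ne0$, and $r$ is regular. So $\operatorname{Res}_s i\varphi'=\pm k/2$, which is b). If $H(s)=0$, choose the branch with $\sqrt\Delta-U=O((x-s)^k)$. The residue is then $k/2$, so $u_+$ vanishes to order $k$. Hence $X+iUW=u_++i(U-\sqrt\Delta)W$ is divisible by $H$. Finally, $U/\sqrt\Delta$ is bounded at infinity, so $P=O(x^n)$ by a). ∎

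**Corollary.** *Let $f=O(x^n)$ be a complex rational function with $p\ge1$ finite poles, counted with multiplicity. Approximate it uniformly by polynomials of degree at most $n$ on a set containing none of the poles and consisting of $l$ real intervals, of $l$ arcs of one circle, or of a closed disc ($l=0$). Then either the error of best approximation has constant modulus on the line or circle, or it is given by (5), up to a known rational factor and a linear fractional change of variable, with $\gamma\le2p+2l-3$.*

**Proof.** Let $f=A/B$ with $\deg B=p$. The errors $f-F$ are the quotients $P/B$ with $\deg P\le n+p$ and $P\equiv A\pmod B$. On intervals this is problem (2) in degree $n+p$, with $M=BB^*$ and with the poles as nodes.

The disc may be replaced by its boundary. Map the circle onto the real line so that $\infty$ goes to $-i$ and no pole goes to $\infty$. The errors become $P/\big(\tilde B\,(x+i)^n\big)$, where the zeros of $\tilde B$ are the images of the poles and $P$ is prescribed modulo $\tilde B$. This is problem (2) with $M=\tilde B\tilde B^*(1+x^2)^n$. ∎

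**Remark 1.** The size of the system in Theorem 2 is bounded in terms of $p$, $l$ and the number of distinct zeros of $M$. The degree $n$ enters only as a numerical parameter. Indeed, c) consists of at most $3(\gamma+1)$ equations. In d) we have $\deg S\le p+l-2$, and $\varphi$ is monotone between consecutive zeros of $\Delta(U\theta'+r)$. So the alternation is read from the values of $\varphi$ at these zeros, at the zeros of $T$ and at the endpoints of $E$.

**Remark 2.** Theorem 1 also applies to arbitrary linear relations among the $p$ interpolated quantities, since a solution of such a problem is extremal for the nodes. For example, a polynomial that maximizes $|P^{(k)}(z)|$ at a non-real point $z$ under $|P|\le1$ on $[-1,1]$, where $k<n$, has the form (5) with genus at most $2k+1$. Some restriction on the relations is needed, because by Theorem 3 of ⁽¹⁾ every polynomial is extremal under a suitable single relation.

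**2.** In the inverse problem the polynomial $P$ is given, with $\deg P\le n$, $\|P\|=1$ and $PP^*\not\equiv M$. We ask for the nodes for which it is extremal. Define its **index** by

$$\kappa=\min_{H\not\equiv0}\big(n+2+\deg H-a(H)\big).$$

By Lemma 2a), the minimum is attained at a primitive polynomial. Fix one such polynomial $H_0$.

**Theorem 3.** *Let $p$ nodes be given outside the convex hull of $E$. Let $p_2=\deg\gcd(D,H_0^*)$ be the number of them that are zeros of $H_0^*$. Among the remaining nodes, let $p_1$ be the number that are real, infinite, or members of conjugate pairs. If*

$$p_1+2p_2\ge\kappa, \tag{9}$$

*then $P$ is extremal for these nodes. If $n\ge4p+l-3$, condition (9) is also necessary.*

Thus, in this range, an unpaired complex node counts twice if it is a zero of $H_0^*$ and does not count at all otherwise. For $H_0=1$, condition (9) is the classical alternation rule.

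**Proof.** Put $h=\deg H_0$ and $D_1=D/\gcd(D,H_0^*)$. Let $T_0$ be the monic least common multiple of $D_1$ and $D_1^*$. It is real and has no zeros on the convex hull of $E$. The polynomial $D_1$ has $p-p_1-p_2$ unpaired zeros, so $S_0=T_0H_0/D^*$ is a polynomial of degree $h+p-p_1-2p_2$. By Lemma 2a),

$$a(S_0D^*)=a(H_0)=n+2+h-\kappa .$$

So (9) is exactly inequality (3) for $S_0$. This proves sufficiency.

Now let $P$ be extremal and $n\ge4p+l-3$. Take $S$ from Lemma 1 and put $H_1=SD^*$. Then $a(H_1)\ge n+2-2p+\deg H_1$, so $\kappa\le2p$. There are at most $n+l$ deviation points. Hence $H_0P$ and $H_1P$ are both real at no fewer than

$$a(H_0)+a(H_1)-n-l\ge n+4-4p-l+h+\deg H_1>h+\deg H_1$$

of them. By Lemma 2b), $H_1=TH_0$ with $T$ real.

Since $D^*$ divides $TH_0$, the polynomial $D_1^*$ divides $T$. As $T$ is real, $T=T_0T_1$ with $T_1$ real, and so $S=S_0T_1$. By Lemma 2a),

$$a(S_0D^*)\ge a(SD^*)-\deg T_1\ge n+2-p+\deg S_0 .$$

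This is (9). ∎

As in ⁽¹⁾, one can construct the polynomial first and choose the relations afterwards. We use this method to show that the genus in Theorem 1 cannot be lowered.

**Theorem 4.** *Let $l\ge1$, $0\le q\le p$, $p+q\ge2$ and $M=1$. For every sufficiently large $n$ there are a set $E$ of $l$ intervals, equal to $[-1,1]$ if $l=1$, a system of $p$ nodes of which $q$ are unpaired, and an extremal polynomial $P$ whose curve $y^2=\Delta$ has genus exactly $\gamma$. Every representation (6) of this $P$ with $H\not\equiv0$ and $\deg H+\deg R<n-\gamma-1$ gives the same curve.*

**Proof.** Put $h=p+q+l-2$. Then $h\ge l$, $h\ge q$ and $\gamma=h+l-1$. For $0\le\varepsilon_j\le\varepsilon<\frac12$ set

$$b_0=x^2-1,\qquad b_j=(x-j-1)^2-\varepsilon_j^2\quad(1\le j\le\gamma),$$

$$B_j=\{x\in\mathbb R:b_j(x)\le0\},\qquad B=\bigcup_jB_j,\qquad E=B_0\cup B_2\cup\dots\cup B_{2l-2}.$$

Let $R=-b_0b_2\cdots b_{2l-2}$, and let $Y$ be the product of the other $h$ factors $b_j$. Put $U=vR$ and $K=Y-v^2R$.

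When all $\varepsilon_j$ vanish, $Y>0$ on $[-1,1]$. Outside this interval $Y$ and $-R$ are nonnegative and have no common zero. So for a small fixed $v>0$ the polynomial $K$ has degree $2h$ and is positive on the real line. We fix $\varepsilon$ so small that this remains true for all $\varepsilon_j\le\varepsilon$. Note that

$$\Delta=U^2+KR=RY=-b_0b_1\cdots b_\gamma .$$

Let $g$ and $\mu$ denote the Green function and the harmonic measure of $\overline{\mathbb C}\setminus B$. Put

$$\Gamma(z)=n\,g(z,\infty)+\tfrac12\sum_{K(s)=0}g(z,s),\qquad m_j=n\,\mu(\infty,B_j)+\tfrac12\sum_{K(s)=0}\mu(s,B_j),$$

with the zeros counted with multiplicity. The numbers $m_1,\dots,m_\gamma$ are continuous on the cube $[0,\varepsilon]^\gamma$. On the face $\varepsilon_j=0$ we have $m_j=0$. On the face $\varepsilon_j=\varepsilon$ we have $m_j>1$ for large $n$. By the Poincaré–Miranda theorem, there is a point of the cube where $m_1=\dots=m_\gamma=1$. At this point every $\varepsilon_j$ is positive, so $\Delta$ has $2\gamma+2$ simple zeros. Since $\sum_{j\ge0}m_j=n+h$, we also have $m_0=n-l+1$.

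Take the branch of $\sqrt\Delta$ off $B$ that is positive on the upper side of $(-1,1)$. It is imaginary on $\mathbb R\setminus B$. At a zero of $K$ it equals $\pm U\ne0$, with opposite signs at conjugate zeros. Factor $K=HH^*$ so that the zeros of $H$ are those where $\sqrt\Delta=-U$. Then $H$ is primitive.

Define $\varphi$ by $\operatorname{Re}(i\varphi)=\Gamma$ and $\varphi(-1)=0$. The function $\Gamma$ is symmetric in the real axis and vanishes on $B$. So both $\varphi'$ and $\sqrt\Delta$ change sign across $B$, and $\sqrt\Delta\,\varphi'$ is a real rational function. At a zero of $K$ of multiplicity $k$, both $i\varphi'$ and $iU\theta'/\sqrt\Delta$ have a simple pole with residue $-k/2$. Hence $r=\sqrt\Delta\,\varphi'-U\theta'$ is a real polynomial. Since $|x\varphi'|\to n$, it has degree at most $\gamma$.

Along the upper side of the real axis, $\operatorname{Re}\varphi$ is constant on the gaps of $B$ and changes monotonically by $\pi m_j$ on $B_j$. So $\varphi\in\pi\mathbb Z$ at every zero of $\Delta$. Going around a zero of $K$ changes $\varphi$ only by a multiple of $\pi$. By the last part of Theorem 2, conditions a)–c) hold.

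Each bounded gap of $E$ contains exactly one $B_j$, and there $m_j=1$. Therefore $\cos\varphi$ takes the values $\pm1$ alternately at $(m_0+1)+2(l-1)=n+l$ points of $E$. Choose $q$ nodes among the zeros of $H^*$ and put the other $p-q$ at infinity. Then $S=H/D^*$ has degree $h-q=p+l-2$, and d) holds with $T=1$. So $P$ is extremal.

Let $\tilde H,\tilde R,\tilde X,\tilde W,\tilde\Delta$ belong to another representation (6), with $\deg\tilde H+\deg\tilde R<n-\gamma-1$. The polynomial $\tilde W$ vanishes at no fewer than $n-l-\deg\tilde R>h+\deg\tilde H$ of the $n-l$ interior deviation points. At these points both $\tilde HP$ and $HP$ are real. By Lemma 2b), $\tilde H=TH$ with $T$ real. Then $\tilde X=TX$ and $\tilde\Delta\tilde W^2=T^2\Delta W^2$, so the two curves coincide. ∎

We finish with Zolotarev's problem for an arbitrary complex second coefficient. The first family below was studied by Detaille and Thiran ⁽¹¹⁾. The second consists of the polynomials of Yuditskii ⁽¹³⁾, which for $\operatorname{Re}s=0$ are those of Freund and Ruscheweyh ⁽⁹⁾. The two families together exhaust the problem.

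**Theorem 5.** *Let $n\ge2$. Up to constant factors, the polynomials $x^n-\sigma x^{n-1}+\cdots$ of least deviation from zero on $[-1,1]$, with $\sigma\in\mathbb C$ prescribed, are exactly the polynomials of degree $n$ in the following two disjoint families.*

*1) $P=X+i\tau\omega$. Here $X$ is a real polynomial of degree at most $n$ that takes the values $\pm1$ alternately at $n$ points of $[-1,1]$, $\omega$ is the monic polynomial with these zeros, and $\tau$ is a real number with $X^2+\tau^2\omega^2\le1$ on $[-1,1]$.*

*2) $P$ is extremal for a single non-real node $\bar s$. Different $s$ give different $\sigma$. If $\operatorname{Re}s\ne0$, then $P$ is given by (5) with $M=1$, $\varphi(-1)=0$ and*

$$H=x-s,\qquad R=1-x^2,\qquad U=t(1-x^2),\qquad r=ncx+r_0 .$$

*Here $(c,t,r_0)$ is the only real triple for which $ct\ne0$, the zeros $e_1,e_2$ of $K+t^2(1-x^2)$ are distinct, and*

$$c^2+t^2=1,\qquad\varphi(1)=n\pi,\qquad\sin\varphi(e_1)=\sin\varphi(e_2)=0. \tag{10}$$

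*The corresponding coefficient is*

$$\sigma=\frac{r_0-t\operatorname{Im}s}{c}+\frac{(n-t^2)\operatorname{Re}s}{c^2}-i\Big(\operatorname{Im}s+\frac tc\operatorname{Re}s\Big). \tag{11}$$

**Proof.** Here $D=1$ and $p=2$, so (3) reads $a(S)\ge n+\deg S$. By Lemma 2a) we may take $S$ primitive. Since $a(S)\le n+1$, after multiplying $P$ by a unimodular constant we have $S=1$ or $S=x-s$ with $s$ non-real.

The case $S=1$ is family 1). In the other case the condition is $a(x-s)=n+1$. By Lemma 1, this is also the condition, up to a unimodular factor in $P$, for extremality at the single node $\bar s$. Such a $P$ has degree exactly $n$, because it has $n+1$ deviation points. By Lemma 2b), the two cases exclude each other and $P$ determines $s$. Since $\sigma$ determines $P$ up to a factor, different $s$ give different $\sigma$.

In the second case both endpoints are deviation points. After scaling $W$ in the proof of Theorem 1, we have $\deg W=n-1$, $R=1-x^2$, $U=t(1-x^2)$ and $\deg r\le1$. If $t=0$, then $(x-s)P$ is real and $P(\bar s)=0$, which contradicts extremality at $\bar s$. So $t\ne0$.

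The function $\cos\varphi$ alternates at the deviation points, and $\sin\varphi$ changes sign at the interior ones and vanishes nowhere else in $(-1,1)$. So exactly one choice of the signs of $P$ and $W$ gives $\varphi(-1)=0$ and $\varphi(1)=n\pi$.

Let $\operatorname{Re}s\ne0$. Then $\deg\Delta\ge3$, and the identity $X^2=K-\Delta W^2$ forces $t^2<1$ and $\deg X=n+1$. Hence $|x\varphi'|\to n$, that is, $r=ncx+r_0$ with $c^2=1-t^2$.

Suppose that $e_1=e_2$, and put $x=(w+w^{-1})/2$. Then $u_+$ is a Laurent polynomial in $w$ with real coefficients, and $u_+(w)u_+(1/w)=K$. After replacing $w$ by $1/w$ if necessary, $u_+$ is a constant multiple of $w^{n-1}(w-w_1)(w-\bar w_1)$ with $|w_1|\ne1$. Its winding number on the unit circle is $n-1$ or $n+1$. This contradicts $\varphi(1)=n\pi$. So $e_1\ne e_2$, and (10) follows from Theorem 2b).

Conversely, by Theorem 2, every triple with the stated properties gives a polynomial that is extremal for the node $\bar s$. That polynomial is unique up to a unimodular factor, so the triple is unique.

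To obtain (11), take the branch $\sqrt\Delta=icx^2\big(1-c^{-2}x^{-1}\operatorname{Re}s+O(x^{-2})\big)$. Then $P=\frac12e^{-i\theta}e^{i\varphi}(1+U/\sqrt\Delta)+O(x^{-n})$. Up to constant factors, and with relative errors $O(x^{-2})$, the three factors are

$$1+\frac{i\operatorname{Im}s}{x},\qquad x^n\Big(1-\frac1x\Big[\frac{r_0-t\operatorname{Im}s}{c}+\frac{n\operatorname{Re}s}{c^2}\Big]\Big),\qquad 1+\frac{(t^2+itc)\operatorname{Re}s}{c^2x}.$$

Multiplying them gives (11). ∎

## REFERENCES

1. V. D. Koromyslichenko, On the direct and inverse problem of V. A. Markov in the complex domain, Dokl. Akad. Nauk SSSR (1966).
2. V. A. Markov, *On Functions Least Deviating from Zero on a Given Interval*, St. Petersburg, 1892.
3. A. N. Kolmogorov, Uspekhi Mat. Nauk, **3**, No. 1, 216 (1948).
4. E. Ya. Remez, Ukr. Mat. Zh., **5**, No. 1 (1953).
5. V. S. Videnskii, Dokl. Akad. Nauk SSSR, **126**, No. 2 (1959).
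6. N. N. Meiman, Soviet Math. Dokl., **1**, 72 (1960).
7. M. L. Sodin, P. M. Yuditskii, Algebra i Analiz, **4**, No. 2, 1 (1992).
8. A. B. Bogatyrev, *Extremal Polynomials and Riemann Surfaces*, Springer, 2012.
9. R. Freund, S. Ruscheweyh, Numer. Math., **48**, 525 (1986).
10. R. Freund, Constr. Approx., **4**, 111 (1988).
11. C. Detaille, J.-P. Thiran, J. Approx. Theory, **72**, 317 (1993).
12. F. Peherstorfer, Constr. Approx., **13**, 261 (1997).
13. P. Yuditskii, A complex extremal problem of Chebyshev type, J. Anal. Math., **77**, 207 (1999).
14. B. Eichinger, P. Yuditskii, Ahlfors problem for polynomials, Sb. Math., **209** (2018); arXiv:1612.02949.
15. J. S. Christiansen, B. Eichinger, O. Rubin, M. Zinchenko, Weighted residual polynomials on a circular arc, arXiv:2602.05428 (2026).
16. B. Buchecker, B. Eichinger, O. Rubin, A. Wennman, Chebyshev polynomials on a Jordan arc, arXiv:2608.13445 (2026).
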